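# A short proof of the maxiset theorem for the hyperbolic hard tree estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Autin, Claeskens and Freyermuth determined the maxiset of the hyperbolic hard tree estimator in the Gaussian white noise model, under the Besov loss $B^0_{p,p}$ with $p\geq2$. Their thresholds are $m\varepsilon(\log\varepsilon^{-1})^c$, with $c\geq1/2$ and $m\geq4\sqrt{1+p}$. We derive both implications of their theorem from one deterministic inequality for the error at a single coefficient, followed by one Gaussian tail estimate. The same argument covers hyperbolic hard thresholding. It also allows any $m\geq\sqrt{2p}$ when $c=1/2$, and any $m>0$ when $c>1/2$.

*Keywords:* Heredity; Hyperbolic wavelets; Maxiset; Thresholding; Two-sided risk bound

## 1. Introduction

The maxiset of an estimator is the set of all functions at which its risk decays at a prescribed rate. For coefficientwise wavelet thresholding, Cohen et al. [7] and Kerkyacharian and Picard [9] described this set in terms of weak Besov spaces. Rules that look at several coefficients before keeping one were studied in [1,2,5]. Among them is the *hard tree* rule of Autin [2], which keeps a coefficient when it or one of its descendants exceeds the threshold. Autin, Claeskens and Freyermuth [3] extended this rule to hyperbolic wavelet bases, which are suited to anisotropic functions (see also [4]). Their main result, Theorem 5.2 of [3], identifies its maxiset as an intersection of three sequence spaces.

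The proof in [3] is the only one we know of. It treats the two implications separately and bounds eight terms. Four of these need a deviation estimate, and two of the four also need the Cauchy–Schwarz inequality.

In this paper we compare the estimator with the same rule applied to noiseless data, and we do so before taking any expectation. If the noise at the descendants of a coefficient is small, the decision about that coefficient lies between two noiseless decisions. If this noise is large, it dominates both the error and the lower bound that we want for the error. Hence a single remainder, *which depends on the noise alone*, accounts for all wrong decisions in both implications. Estimating its expectation is the only probabilistic step. No result of [3] is used.

Several ingredients come from earlier work. Empirical and true coefficients are compared through maxima over descendants in [2,3], and a common treatment of several rules is found in [1]. Bounding a thresholding risk by a noiseless risk plus a Gaussian remainder goes back to Donoho and Johnstone [8]. Autin et al. [6] characterize maxisets in model selection through a deterministic quantity, which they then translate into function spaces, and we proceed in the same order. Our contribution is the two-sided coefficientwise inequality of Lemma A.1 and the shorter proof that follows from it.

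Sections 2 to 4 fix the basis, the model and the estimators. The results are stated in Section 5, and Section 6 discusses the constant $m$. Section 7 concludes, and Appendix A contains the proofs.

## 2. Hyperbolic wavelets and heredity

### 2.1. The basis

Take a periodized orthonormal wavelet basis of $L_2([0,1))$, generated by bounded and compactly supported functions $\phi$ and $\psi$. Its $d$-fold tensor product is the hyperbolic basis of $L_2([0,1)^d)$. It consists of a scaling function $\phi_{\underline0,\underline0}$ and of wavelets $\psi_\nu$ indexed by the *nodes* $\nu=(\underline i,\underline j,\underline k)$, where

$$\underline i\in\{0,1\}^d\setminus\{\underline0\},\qquad \underline j\in\mathbb N^d\ \text{ with } j_u=0\text{ if }i_u=0,\qquad k_u\in\{0,\dots,2^{j_u}-1\}.$$

These three vectors are the orientation, the scale and the position of $\nu$. We put $|\nu|=j_1+\dots+j_d$.

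### 2.2. Descendants

Attach to $\nu$ the rectangle $I_\nu=\prod_{u=1}^d[k_u2^{-j_u},(k_u+1)2^{-j_u})$. A node $\mu$ is a *descendant* of $\nu$ if it has the same orientation and $I_\mu\subseteq I_\nu$. This includes $\mu=\nu$ and implies $|\mu|\geq|\nu|$.

For $\lambda>0$, let $j(\lambda)$ be the least integer $j\geq0$ with $2^{-j}\leq\lambda^2$. The nodes available at threshold $\lambda$ form the finite set

$$\mathcal T(\lambda)=\{\nu;\ |\nu|<j(\lambda)\}=\{\nu;\ 2^{|\nu|}<\lambda^{-2}\}.$$

## 3. Model and maxiset approach

Let $f=\alpha\phi_{\underline0,\underline0}+\sum_\nu\theta_\nu\psi_\nu\in L_2([0,1)^d)$. In the Gaussian white noise model with noise level $0<\varepsilon<e^{-1}$, one observes

$$\hat\alpha=\alpha+\varepsilon\xi,\qquad \hat\theta_\nu=\theta_\nu+\varepsilon\xi_\nu,$$

where $\xi$ and the $\xi_\nu$ are independent $\mathcal N(0,1)$ variables. For $p\geq2$, the loss is given by the Besov sequence norm

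$$\|f\|_p^p=|\alpha|^p+\sum_\nu w_\nu|\theta_\nu|^p,\qquad w_\nu=2^{|\nu|(p/2-1)}.$$

The maxiset of an estimator $\hat f$ for a rate $(v_\varepsilon)_\varepsilon$ is the set of $f$ such that $\sup_{0<\varepsilon<e^{-1}}v_\varepsilon^{-1}\,\mathbb E\|\hat f-f\|_p^p<\infty$.

Throughout the paper $p\geq2$, $c\geq1/2$, $m>0$ and $\gamma>0$ are fixed, and

$$\lambda_\varepsilon=m\varepsilon(\log\varepsilon^{-1})^c,\qquad r=\frac p{1+2\gamma},\qquad q=\frac\gamma{1+2\gamma}.$$

The rate is that of [3], namely $v_\varepsilon=\lambda_\varepsilon^{p-r}$, where $p-r=2pq=2\gamma p/(1+2\gamma)$.

## 4. Thresholding estimators

The two rules differ only in the set $\mathcal C_\nu(\lambda)$ of coefficients examined at the node $\nu$:

- for the *hard thresholding rule*, $\mathcal C_\nu(\lambda)=\{\nu\}\cap\mathcal T(\lambda)$;
- for the *hard tree rule*, $\mathcal C_\nu(\lambda)$ is the set of descendants of $\nu$ in $\mathcal T(\lambda)$.

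In both cases $\mathcal C_\nu(\lambda)$ contains $\nu$ if $\nu\in\mathcal T(\lambda)$ and is empty otherwise. A maximum over the empty set is $0$.

**Definition 4.1.** At threshold $\lambda$, the node $\nu$ is *kept* if $\max_{\mu\in\mathcal C_\nu(\lambda)}|\hat\theta_\mu|>\lambda$, and *killed* otherwise. We put

$$\hat f_\lambda=\hat\alpha\phi_{\underline0,\underline0}+\sum_{\nu\text{ kept}}\hat\theta_\nu\psi_\nu .$$

For $\lambda=\lambda_\varepsilon$, the two rules give the hyperbolic hard thresholding estimator $\hat f^H$ and the hyperbolic hard tree estimator $\hat f^T$.

Applied to noiseless data, a rule keeps the set

$$S(\lambda)=\{\nu;\ M_\nu(\lambda)>\lambda\},\qquad\text{where }M_\nu(\lambda)=\max_{\mu\in\mathcal C_\nu(\lambda)}|\theta_\mu|.$$

Note that $M_\nu$ is a nonincreasing function of $\lambda$. The approximation error and the weighted size of $S(\lambda)$ are

$$B(\lambda)=\sum_{\nu\notin S(\lambda)}w_\nu|\theta_\nu|^p,\qquad N(\lambda)=\sum_{\nu\in S(\lambda)}w_\nu .$$

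## 5. Maxisets of the two estimators

### 5.1. Sequence spaces

**Definition 5.1.** (See [3].) With $M_\nu$ taken for the hard tree rule, four spaces are defined by the following conditions on $f$:

$$\begin{aligned}
A_{q,p}:&\quad\sup_{J\in\mathbb N}\ 2^{Jpq}\sum_{|\nu|\geq J}w_\nu|\theta_\nu|^p<\infty,\\
W^H_{r,p}:&\quad\sup_{0<\lambda<e^{-1}}\lambda^{r-p}\sum_\nu w_\nu|\theta_\nu|^p\,\mathbf 1\{|\theta_\nu|\leq\lambda\}<\infty,\\
W^T_{r,p}:&\quad\sup_{0<\lambda<e^{-1}}\lambda^{r-p}\sum_\nu w_\nu|\theta_\nu|^p\,\mathbf 1\{M_\nu(\lambda)\leq\lambda/2\}<\infty,\\
W^{T,*}_{r,p,c}:&\quad\sup_{0<\lambda<e^{-1}}\lambda^{r}(\log\lambda^{-1})^{-pc}\sum_{\nu\in\mathcal T(\lambda)}w_\nu\,\mathbf 1\{M_\nu(\lambda)>2\lambda\}<\infty.
\end{aligned}$$

**Remark 5.1.** In [3] these spaces are taken inside $L_p$. This changes nothing below, since the condition defining $A_{q,p}$ implies $f\in L_p$. Indeed, wavelets of a given orientation and scale have boundedly overlapping supports. Their contribution to $f$ therefore has $L_p$-norm at most $C(\sum_{\underline k}w_\nu|\theta_\nu|^p)^{1/p}=O(2^{-q(j_1+\dots+j_d)})$, which is summable in $\underline j$.

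The spaces appearing in the two maxisets express the same condition on the noiseless rule.

**Proposition 5.1.** *The condition*

$$B(\lambda)=O(\lambda^{p-r})\quad\text{and}\quad N(\lambda)=O\big(\lambda^{-r}(\log\lambda^{-1})^{pc}\big)\qquad(\lambda\to0)\tag{1}$$

*is equivalent to $f\in A_{q,p}\cap W^H_{r,p}$ for the hard thresholding rule, and to $f\in A_{q,p}\cap W^T_{r,p}\cap W^{T,*}_{r,p,c}$ for the hard tree rule.*

### 5.2. Maxiset results

Our assumption on the thresholds is

$$c>\tfrac12,\qquad\text{or}\qquad c=\tfrac12\ \text{ and }\ m^2>2(p-r).\tag{2}$$

It holds for every $\gamma>0$ as soon as $m\geq\sqrt{2p}$. The next two statements thus contain Theorems 5.1 and 5.2 of [3], which assume $m\geq4\sqrt p$ and $m\geq4\sqrt{1+p}$ respectively.

**Theorem 5.1** *(Hard thresholding). Let $p\geq2$, $\gamma>0$ and $m>0$, and assume (2). Then*

$$\sup_{0<\varepsilon<e^{-1}}\lambda_\varepsilon^{-\frac{2\gamma p}{1+2\gamma}}\,\mathbb E\|\hat f^H-f\|_p^p<\infty\iff f\in A_{q,p}\cap W^H_{r,p}.$$

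**Theorem 5.2** *(Hard tree). Let $p\geq2$, $\gamma>0$ and $m>0$, and assume (2). Then*

$$\sup_{0<\varepsilon<e^{-1}}\lambda_\varepsilon^{-\frac{2\gamma p}{1+2\gamma}}\,\mathbb E\|\hat f^T-f\|_p^p<\infty\iff f\in A_{q,p}\cap W^T_{r,p}\cap W^{T,*}_{r,p,c}.$$

Both theorems follow from a non-asymptotic bound. Put $\kappa=\mathbb E|\xi|^p$.

**Proposition 5.2.** *Let $0<\varepsilon\leq\lambda<1$ and $0<\eta<1$. For either rule and every $f\in L_2([0,1)^d)$,*

$$B(\eta\lambda)+\kappa\varepsilon^pN(2\lambda)-R\ \leq\ \mathbb E\|\hat f_\lambda-f\|_p^p-\kappa\varepsilon^p\ \leq\ B(2\lambda)+\kappa\varepsilon^pN(\eta\lambda)+R,\tag{3}$$

*where*

$$R=K\,j(\lambda)^{2d}\exp\Big(-\frac{(1-\eta)^3\lambda^2}{2\varepsilon^2}\Big)$$

*and $K$ depends only on $d$, $p$ and $\eta$.*

## 6. The role of the threshold constant

Assumption (2) serves only to make $R$ negligible. For the values $m\geq4\sqrt p$ considered in [3], the choice $\eta=1/2$ is enough, since the exponential factor in $R$ is then at most $\varepsilon^{p}$. Smaller values of $\eta$ give the rest of (2). The next proposition shows that the constant $2(p-r)$ cannot be lowered.

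**Proposition 6.1.** *If $c=1/2$ and $m^2<2(p-r)$, the equivalences in Theorems 5.1 and 5.2 both fail at $f=0$.*

We make no claim about the boundary case $c=1/2$, $m^2=2(p-r)$, which lies outside the range considered in [3].

## 7. Conclusion

Up to a remainder that does not depend on $f$, the risk of each estimator lies between two bias–variance sums computed from the noiseless rule. For the hard tree estimator, the bias gives $A_{q,p}\cap W^T_{r,p}$ and the variance gives $W^{T,*}_{r,p,c}$. The hyperbolic geometry enters the risk bound only through a rough count of pairs of nodes.

## Appendix A

### A.1. A deterministic lemma and its proof

Fix one of the two rules, $\lambda>0$ and $0<\eta<1$. Let $e_\nu=\hat\theta_\nu\mathbf 1\{\nu\text{ kept}\}-\theta_\nu$ be the error at $\nu$, and put

$$z_\nu=\varepsilon\xi_\nu,\qquad Z_\nu=\max_{\mu\in\mathcal C_\nu(\lambda)}|z_\mu|,\qquad g(t)=(\lambda+t)^p\,\mathbf 1\{t>(1-\eta)\lambda\}.$$

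**Lemma A.1.** *For every node $\nu$ and every realization of the noise,*

$$|e_\nu|^p\leq|\theta_\nu|^p\,\mathbf 1\{\nu\notin S(2\lambda)\}+|z_\nu|^p\,\mathbf 1\{\nu\in S(\eta\lambda)\}+g(Z_\nu),\tag{4}$$

$$|e_\nu|^p\geq|\theta_\nu|^p\,\mathbf 1\{\nu\notin S(\eta\lambda)\}+|z_\nu|^p\,\mathbf 1\{\nu\in S(2\lambda)\}-g(Z_\nu).\tag{5}$$

**Proof.** Suppose first that $Z_\nu\leq(1-\eta)\lambda$. Then $\max_{\mu\in\mathcal C_\nu(\lambda)}|\hat\theta_\mu|$ is within $(1-\eta)\lambda$ of $M_\nu(\lambda)$.

- If $\nu$ is kept, then $M_\nu(\eta\lambda)\geq M_\nu(\lambda)>\eta\lambda$. So $\nu\in S(\eta\lambda)$, and $|e_\nu|=|z_\nu|$.
- If $\nu$ is killed, then $M_\nu(2\lambda)\leq M_\nu(\lambda)\leq2\lambda$. So $\nu\notin S(2\lambda)$, and $|e_\nu|=|\theta_\nu|$.

In each case (4) and (5) hold.

Suppose now that $Z_\nu>(1-\eta)\lambda$, so that $g(Z_\nu)=(\lambda+Z_\nu)^p$. The set $\mathcal C_\nu(\lambda)$ is nonempty, hence contains $\nu$, and $|z_\nu|\leq Z_\nu$. If $\nu$ is kept, $|e_\nu|=|z_\nu|$. If it is killed, $|e_\nu|\leq|\hat\theta_\nu|+|z_\nu|\leq\lambda+Z_\nu$. Thus $|e_\nu|^p\leq g(Z_\nu)$, which gives (4). Finally, $\nu\notin S(\eta\lambda)$ implies $|\theta_\nu|\leq M_\nu(\eta\lambda)\leq\lambda$. The right-hand side of (5) is therefore at most $\lambda^p+Z_\nu^p-g(Z_\nu)\leq0$. □

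### A.2. Proof of Proposition 5.1

**Proof.** If $\|f\|_p=\infty$, then $B\equiv\infty$ and $f\notin A_{q,p}$. So assume $\|f\|_p<\infty$. The sums defining the three $W$-spaces are then bounded when $\lambda$ stays away from $0$, and only $\lambda\to0$ matters. Since $2^{-j(\lambda)}\asymp\lambda^2$, membership in $A_{q,p}$ means that

$$\sum_{\nu\notin\mathcal T(\lambda)}w_\nu|\theta_\nu|^p=O(\lambda^{p-r}).\tag{6}$$

This sum is at most $B(\lambda)$, so (1) implies $f\in A_{q,p}$.

*Hard tree rule.* As $M_\nu$ is nonincreasing, the sum defining $W^T_{r,p}$ lies between $B(\lambda/2)$ and $B(\lambda)$. Likewise, the sum defining $W^{T,*}_{r,p,c}$ lies between $N(2\lambda)$ and $N(\lambda)$. This proves the claim.

*Hard thresholding rule.* Here $B(\lambda)$ is at least the sum defining $W^H_{r,p}$, and exceeds it by at most the sum in (6). So the first half of (1) is equivalent to $f\in A_{q,p}\cap W^H_{r,p}$. The second half then follows by the usual dyadic argument [9]. The bound defining $W^H_{r,p}$ extends to all $\lambda>0$ because $\|f\|_p<\infty$, and hence

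$$N(\lambda)\leq\sum_{n\geq0}(2^n\lambda)^{-p}\sum_\nu w_\nu|\theta_\nu|^p\,\mathbf 1\{2^n\lambda<|\theta_\nu|\leq2^{n+1}\lambda\}\leq C\sum_{n\geq0}(2^n\lambda)^{-r}=O(\lambda^{-r}).\qquad\square$$

### A.3. Proof of Proposition 5.2

**Proof.** We have $\|\hat f_\lambda-f\|_p^p=|\varepsilon\xi|^p+\sum_\nu w_\nu|e_\nu|^p$. Multiply (4) and (5) by $w_\nu$, sum over $\nu$ and take expectations. This gives (3) with $R$ replaced by

$$\sum_\nu w_\nu\,\mathbb E\,g(Z_\nu)\leq\sum_{\nu\in\mathcal T(\lambda)}\ \sum_{\mu\in\mathcal C_\nu(\lambda)}w_\nu\,\mathbb E\,g(|z_\mu|).$$

A pair $(\nu,\mu)$ in this sum is determined by the common orientation, the two scales and the position of $\mu$. There are thus at most $2^dj(\lambda)^{2d}\lambda^{-2}$ pairs. For each of them $w_\nu\leq\lambda^{2-p}$. Moreover, using $\varepsilon\leq\lambda$ and $\mathbf 1\{|\xi|>x\}\leq e^{(1-\eta)(\xi^2-x^2)/2}$ with $x=(1-\eta)\lambda/\varepsilon$,

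$$\mathbb E\,g(|z_\mu|)\leq\lambda^p\,\mathbb E\big[(1+|\xi|)^pe^{(1-\eta)\xi^2/2}\big]\exp\Big(-\frac{(1-\eta)^3\lambda^2}{2\varepsilon^2}\Big).$$

The product of these three bounds is $R$, with $K=2^d\,\mathbb E[(1+|\xi|)^pe^{(1-\eta)\xi^2/2}]<\infty$. □

### A.4. Proof of Theorems 5.1 and 5.2

**Proof.** If $\|f\|_p=\infty$, the risk is infinite and $f\notin A_{q,p}$. So assume $\|f\|_p<\infty$. For $\varepsilon\geq\varepsilon_0>0$ we have $\lambda_\varepsilon\geq m\varepsilon_0$, and the risk is at most $\|f\|_p^p+\kappa(1+\sum_{\nu\in\mathcal T(m\varepsilon_0)}w_\nu)$. Only the limit $\varepsilon\to0$ therefore matters.

For small $\varepsilon$ we have $\varepsilon\leq\lambda_\varepsilon<1$, so (3) applies with $\lambda=\lambda_\varepsilon$. By (2), we can fix $\eta\in(0,1)$ and $\beta>p-r$ such that

$$R=O\big((\log\varepsilon^{-1})^{2d}\varepsilon^\beta\big).$$

Both $R$ and $\kappa\varepsilon^p$ are then $o(\lambda^{p-r})$. Moreover,

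$$\varepsilon^p\asymp\lambda^p(\log\lambda^{-1})^{-pc}.$$

If (1) holds, the upper bound in (3) shows that the risk is $O(\lambda^{p-r})$. Conversely, if the risk is $O(\lambda^{p-r})$, the lower bound gives

$$B(\eta\lambda)=O(\lambda^{p-r}),\qquad N(2\lambda)=O\big(\lambda^{-r}(\log\lambda^{-1})^{pc}\big).$$

This is (1), because $\lambda_\varepsilon$ is continuous and tends to $0$, and so takes all sufficiently small positive values. Proposition 5.1 now gives both theorems. □

### A.5. Proof of Proposition 6.1

**Proof.** The function $f=0$ belongs to all four spaces. Let $\lambda=\lambda_\varepsilon<1$. The nodes of orientation $(1,0,\dots,0)$ and scale $(j(\lambda)-1,0,\dots,0)$ have total weight $2^{(j(\lambda)-1)p/2}\geq2^{-p/2}\lambda^{-p}$. Under either rule, such a node has $|e_\nu|>\lambda$ whenever $|z_\nu|>\lambda$. The risk is thus at least

$$2^{-p/2}\,\mathbb P\big(|\xi|>m\sqrt{\log\varepsilon^{-1}}\big)=\varepsilon^{m^2/2+o(1)},$$

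which is not $O(\lambda_\varepsilon^{p-r})$ when $m^2<2(p-r)$. □
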